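# What Is Worth Observing: Minimax Regret of Costly Bandits for Every Kernel and Every Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a costly bandit, the learner sees a reward only if it pays an action-dependent fee $c(x)$. Schur, Lago and Fiez bounded the regret of the kernelized problem by $O(T^{2/3}(\beta_T\Gamma_T(c))^{1/3})$, where $\Gamma_T(c)$ is a cost-adjusted information gain, and asked whether this quantity is optimal beyond independent arms. We show that it is not, and we identify a replacement: the value $V_T$ of an experimental design problem that charges for both fees and forgone reward. For every kernel, cost function and horizon, the minimax regret is at least $V_T/64$ and at most $O(V_T\sqrt{\log|\mathcal X|}+1)$, with a covering number in place of $|\mathcal X|$ on infinite domains. The logarithmic factor cannot be reduced. For Matérn and squared exponential kernels we determine the regret up to constants. It depends on the uniform average of the cost in the first case and, for positive costs, on the arcsine average in the second. For the squared exponential kernel, any open region of free observations lowers the regret by a factor of exact order $(\log\log T)^{1/3}$.

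## 1 INTRODUCTION

A plant can run any of its recipes, but it learns the quality of a batch only by paying for an assay, and some assays cost far more than others. A team serving a language model faces the same issue when it pays people to grade outputs. A cheap measurement can sometimes stand in for an expensive one. Whether the substitution is worthwhile depends on how much the cheap action reveals and on how much reward is lost by playing it.

Bandits with Costly Reward Observations (BwCRO) model this choice by adding observation fees to the regret [Krueger et al., 2020, Tucker et al., 2023]. Schur et al. [2026] extended the model to correlated actions with unequal fees. For costs bounded away from zero, their main result (Theorem 4) gives

$$R_T=O\big(T^{2/3}(\beta_T\Gamma_T(c))^{1/3}\big),\tag{1}$$

where $\beta_T$ is a confidence parameter. They matched (1) up to logarithms for independent arms.

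They left open whether (1) is optimal for general kernels. The obstacle is that cheap regions may carry information about expensive ones, an effect they conjectured to be limited when the cost is smooth.

**Contributions.** We make three contributions. First, we introduce a complexity measure $V_T$ and prove that it characterizes the minimax regret for all kernels and costs, up to the square root of a log covering number. The upper bound implies (1) and needs no minimum cost. Second, for Matérn kernels we show that the minimax regret has order $\bar c^{\,\nu/(3\nu+d)}T^{(2\nu+d)/(3\nu+d)}$, where $\bar c$ is the average cost. This is polynomially smaller than (1). Third, we find the exact order for the squared exponential kernel, both for positive costs and in the presence of a free region. The two orders differ, even for infinitely differentiable costs.

## 2 PROBLEM SETTING

Let $k$ be a measurable kernel on an action set $\mathcal X$, with $k(x,x)\le1$ and a separable reproducing kernel Hilbert space (RKHS). Write $\phi(x)=k(x,\cdot)$ and $\mathcal F=\{f:\|f\|_k\le1\}$. The unknown reward function $f$ lies in $\mathcal F$, and its gaps are $\Delta_f(x)=\sup f-f(x)\in[0,2]$. The cost $c:\mathcal X\to[0,\infty)$ is known and measurable, with infimum $c_{\min}$ and supremum $c_{\max}$.

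**Costly observations.** In round $t$ the learner chooses $x_t\in\mathcal X$ and $o_t\in\{0,1\}$. If $o_t=1$, it receives the *label* $y_t=f(x_t)+\xi_t$. The $\xi_t$ are independent, mean-zero and 1-sub-Gaussian. The regret and minimax regret are

$$R_T=\sum_{t=1}^T\big(\Delta_f(x_t)+o_tc(x_t)\big),\qquad R_T^*=\inf_{\text{policies}}\ \sup_{f\in\mathcal F}\mathbb E_f[R_T],$$

where $R_T^*$ refers to $\mathcal N(0,1)$ noise.

**Normalization.** If instead $\|f\|_k\le B$, $k(x,x)\le\kappa^2$ and the noise has scale $\sigma$, divide rewards and costs by $\max\{\sigma,B\kappa\}$ and rescale the kernel. The noise then has scale $\sigma'\le1$, so our upper bounds apply. Our lower bounds lose at most a factor $\sigma'$, as one sees by restricting to the instances $\sigma'f$.

## 3 PRELIMINARIES

**Information gain.** For $S\subseteq\mathcal X$, let $\gamma_T(S)$ be the supremum of $\frac12\log\det(I+[k(x_s,x_t)]_{s,t\le T})$ over $x_1,\dots,x_T\in S$, and let $\gamma_T=\gamma_T(\mathcal X)$. The quantity in (1) is $\Gamma_T(c)=\int_0^{c_{\max}}\gamma_T(\{c\ge v\})\,dv$.

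**Priced designs.** A *design* is a finite measure $n$ on $\mathcal X$, interpreted as expected label counts. Put $\Sigma_n=I+\int\phi\otimes\phi\,dn$ and

$$s_n(x,x')=\|\phi(x)-\phi(x')\|_{\Sigma_n^{-1}}=\max\Big\{g(x)-g(x'):\ \|g\|_k^2+\int g^2dn\le1\Big\}.\tag{2}$$

For integer counts, this is the Gaussian process posterior standard deviation of $f(x)-f(x')$.

**Definition 1 (Design price).** *A design $n$ is feasible for $(f,\epsilon)$ if*

$$s_n(x,x')\le\epsilon+\Delta_f(x)+\Delta_f(x')\quad\text{for all }x,x'\in\mathcal X.$$

*Its price is $\int(c+\Delta_f+\epsilon)\,dn$. Let $P(f,\epsilon)$ be the infimum of the prices of feasible designs, and set*

$$P(\epsilon)=\sup_{f\in\mathcal F}P(f,\epsilon),\qquad V_T(L)=\inf_{\epsilon>0}\{T\epsilon+LP(\epsilon)\},\qquad V_T=V_T(1).$$

Near-optimal actions must be compared accurately, but the labels used to compare them may be bought anywhere. Each label is charged its fee and its gap. The additional charge $\epsilon$ accounts for the round that it occupies.

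**Example 1.** Let $\mathcal X=[-1,1]$, $k(x,x')=xx'$ and $c(x)=1-x^2$. Placing mass $4/\epsilon^2$ on an optimal endpoint is feasible and has price $4/\epsilon$. Hence $V_T\le4\sqrt T$, although $\Gamma_T(c)\to\infty$.

**Lemma 1 (Scaling).** *For $\lambda\ge1$ we have $P(\lambda\epsilon)\le P(\epsilon)/\lambda$. For $L\ge1$ we have $V_T(L)\le\sqrt L\,V_T$. If $c_{\min}>0$, then also $V_T(L)\le((1+4/c_{\min})L)^{1/3}V_T$.*

Call $Z\subseteq\mathcal X$ an *$\eta$-net* if every $x$ has some $z\in Z$ with $\|\phi(x)-\phi(z)\|_k\le\eta$.

**Lemma 2 (Comparison with information gain).** *For bounded $c$ and $L\ge1$,*

$$V_T(L)\le17\,T^{2/3}(L\Gamma_T(c))^{1/3}+8\sqrt{LT\gamma_T}.$$

*Moreover, $\mathcal X$ has a $16\sqrt{\gamma_T/T}$-net $Z$ with $\log|Z|\le3\gamma_T$.*

## 4 THEORETICAL GUARANTEES

Section 4.1 treats arbitrary kernels. Section 4.2 removes the remaining logarithmic gap for the two most common ones. Complete proofs are in Appendix A.

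### 4.1 PRICED DESIGNS FOR ARBITRARY KERNELS

Algorithm 1 maintains a set of plausible reward functions. In each phase it selects one of them, prices a design for it, and buys the design if it is cheap relative to the regret still at stake. To *commit* in phase $j$ means to play a maximizer of $f_j$ over $Z$, without labels, in all remaining rounds. Play ends at round $T$, even in the middle of a phase.

---

**Algorithm 1** `Priced-Design`

**Require:** horizon $T$, confidence $\delta\in(0,1]$, finite $\eta$-net $Z$.

Set $a=1/64$, $L=\log(e|Z|/\delta)$, $\mathcal C_0=\mathcal F$ and $f_0=0$. **For** $j=0,1,\dots$, with $\epsilon_j=2^{1-j}$:

1. Let $p_j=\max\{2P(af_j,a\epsilon_j),\,1/(LT\epsilon_j)\}$. If $Lp_j\ge T\epsilon_j$, commit.
2. Take a design feasible for $(af_j,a\epsilon_j)$ with price at most $p_j$. Put $q_j=c+a\Delta_{f_j}+a\epsilon_j$, and let $n_j$ be the restriction of this design to $\{q_j\le p_j\}$.
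3. Draw $N_j=\lceil16L+8\log(T\epsilon_j/p_j)\rceil$ independent Poisson point samples with intensity $n_j$. If the sum of $q_j$ over all their points exceeds $3N_jp_j$, commit. Otherwise label all the points.
4. For $z,z'\in Z$, put $w=\Sigma_{n_j}^{-1}(\phi(z)-\phi(z'))$. Compute $\sum_iw(x_i)y_i$ within each sample, and let $\hat D_j(z,z')$ be a median of these $N_j$ numbers.
5. Let $\mathcal C_{j+1}$ consist of all $g\in\mathcal C_j$ such that, for all $z,z'\in Z$,
$$|g(z)-g(z')-\hat D_j(z,z')|<4a\big(\epsilon_j+\Delta_{f_j}(z)+\Delta_{f_j}(z')\big).$$
If this set is empty, commit. Otherwise choose $f_{j+1}\in\mathcal C_{j+1}$.

---

The algorithm never computes $V_T$ or a supremum over $\mathcal F$. For finite $\mathcal X$, its design and feasibility problems are convex. In general, $\mathcal C_{j+1}$ is relatively open, so $f_{j+1}$ can be chosen measurably from a fixed countable dense subset of $\mathcal F$.

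**Theorem 3.** *There is a universal constant $C$ such that, for every kernel, every cost and every $f\in\mathcal F$, Algorithm 1 satisfies*

$$R_T\le C\big(V_T(L)+T\eta+1\big)$$

*with probability at least $1-\delta$. The same bound holds for $\mathbb E_f[R_T]$.*

*Proof sketch.* Any two members of $\mathcal C_j$ have the same gaps up to a factor of two and an additive $O(\epsilon_j+\eta)$. The price computed for $f_j$ therefore controls the regret incurred under $f$. By Lemma 1, the phase expenditures decay geometrically on both sides of the optimal accuracy, so summing them costs no factor $\log T$.

**Corollary 4.** *For every bounded cost, $Z$ can be chosen so that $L\le\log(e/\delta)+\min\{\log|\mathcal X|,3\gamma_T\}$ and*

$$R_T\le C\big(T^{2/3}(L\Gamma_T(c))^{1/3}+\sqrt{LT\gamma_T}+1\big)$$

*with probability at least $1-\delta$ and in expectation.*

**Comparison to Schur et al. [2026].** The usual choices of $\beta_T$ have order $1+\gamma_T+\log(1/\delta)$ [Chowdhury and Gopalan, 2017] or, on finite sets, $\log(|\mathcal X|T/\delta)$. In both cases $L=O(\beta_T)$. If $c_{\min}>0$, then $\Gamma_T(c)\ge c_{\min}\gamma_T$, so the first term of Corollary 4 dominates, up to a factor $c_{\min}^{-1/3}$, whenever $L\gamma_T\le T$. Otherwise (1) is trivial. Thus Theorem 3 contains (1). It also has a converse for every kernel.

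**Theorem 5 (Minimax lower bound).** *For every kernel, every cost and every $T$, we have $R_T^*\ge V_T/64$.*

For finite $\mathcal X$, taking $Z=\mathcal X$ and $\delta=1$ gives

$$\frac{V_T}{64}\ \le\ R_T^*\ \le\ C\Big(\sqrt{\log(e|\mathcal X|)}\;V_T+1\Big).\tag{3}$$

If $c_{\min}$ is at least a positive constant, Lemma 1 replaces the square root by a cube root. For a Hölder continuous kernel on a bounded subset of $\mathbb R^d$, a $(1/T)$-net gives (3) with $O(\log T)$ in place of $\log(e|\mathcal X|)$. Neither root can be improved.

**Example 2.** Let $\mathcal X=\{\pm1\}^D$, $k(x,x')=\langle x,x'\rangle/D$ and $T\ge D^2$. Then $R_T^*/V_T=\Omega(D^{1/2})$ for $c\equiv0$, and $R_T^*/V_T=\Omega(D^{1/3})$ for $c\equiv1$.

### 4.2 RESULTS FOR MATÉRN AND SQUARED EXPONENTIAL KERNELS

Now let $\mathcal X=[-1,1]^d$, and let $c$ be continuous and not identically zero. Define $\Psi:[0,1]^d\to\mathcal X$ coordinatewise, by $\Psi(t)=2t-1$ for Matérn kernels and by $\Psi(t)=\cos\pi t$ for the squared exponential kernel $k(x,x')=e^{-|x-x'|^2/2\ell^2}$. Set

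$$\bar c=\int_{[0,1]^d}c(\Psi(t))\,dt.$$

This is the uniform average of $c$ in the first case. In the second it is the average under the arcsine density $\prod_i(\pi\sqrt{1-x_i^2})^{-1}$.

Divide $[0,1]^d$ into $m^d$ equal closed cubes. Their images under $\Psi$ are the *cells* $Q$, and $x_Q$ denotes the image of a cube's center. To *probe* $Q$ at precision $\tau$ is to buy enough labels to form an estimate $\hat f_Q$ on $Q$ whose noise has expected supremum at most $\tau$. Appendix A.6 specifies the probes and the pilot estimate used below.

---

**Algorithm 2** `Cell-Halving`

**Require:** resolution $m$, precision $\epsilon$.

Give each cell the weight $w_Q=c(x_Q)+\bar c$, and put $\bar w=c_{\max}+\bar c$.

1. Compute a pilot estimate $\tilde f$ with error bound $\zeta$. Let $S_0=\{Q:\sup_Q\tilde f\ge\sup\tilde f-2\zeta\}$.
2. For $r=0,1,\dots$, while $W_r=\sum_{Q\in S_r}w_Q$ exceeds $4\bar w$: probe all cells of $S_r$ at precision $\tau_r=0.9^r\epsilon$, rank them by $\max_Q\hat f_Q$, and let $S_{r+1}$ be the shortest top segment of weight at least $W_r/2$.
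3. Probe the remaining cells at precision $\epsilon\bar c/(4\bar w)$. Then play the point with the largest estimate, without labels, until round $T$.

---

**Theorem 6 (Matérn kernels).** *Let $k$ be a Matérn kernel of smoothness $\nu>0$. For all $T\ge T_0(k,c)$,*

$$R_T^*\asymp\bar c^{\ \nu/(3\nu+d)}\;T^{(2\nu+d)/(3\nu+d)},$$

*with implied constants depending only on $k$ and $d$.*

**Theorem 7 (Squared exponential kernel).** *Let $\Lambda_T=\log T/\log\log T$. The following hold for all $T\ge T_0(k,c)$.*

*(i) If $c_{\min}>0$, then, with implied constants depending only on $d$,*
$$R_T^*\asymp T^{2/3}\big(\bar c\,\Lambda_T^d\big)^{1/3}.$$

*(ii) If $c$ vanishes on a nonempty open set, then, with implied constants depending on $d$, $\ell$ and $c$,*
$$R_T^*\asymp T^{2/3}\big(\Lambda_T^d/\log\log T\big)^{1/3}.$$

*Proof sketch for (ii).* At the relevant accuracy, $f$ is a polynomial of degree $m\asymp\Lambda_T$, and extrapolating from the free region amplifies noise by $e^{O(m)}$. If $f$ is flat to within $e^{-Cm}$, free labels lose so little reward that extrapolation pays. Otherwise, analyticity allows only $O(m^d/\log m)$ cells to be nearly optimal. The lower bound uses a function with that many tied cells whose gaps in the free region are just large enough to make extrapolation unprofitable.

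**Remark 1 (The open question and the conjecture).** On cubes, $\gamma_T\asymp T^{d/(2\nu+d)}$ for Matérn kernels and $\gamma_T\asymp\Lambda_T^d\log T$ for the squared exponential kernel [Janz et al., 2026]. Since $\{c\ge c_{\max}/2\}$ contains a cube, $\Gamma_T(c)$ has the same orders. For Matérn kernels, the exponent of $T$ in (1) is therefore at least $\frac23+\frac d{6\nu+3d}$, whereas the true exponent is $\frac23+\frac d{9\nu+3d}$. So (1) is not optimal.

The conjectured limit on information transfer does hold for Matérn kernels, in the sense that only the average cost matters. For the squared exponential kernel, the independent-arm lower bound $T^{2/3}(\Gamma_T(c)/\log T)^{1/3}$ of Schur et al. has the correct order in $T$ in case (i) and fails in case (ii), which includes $C^\infty$ costs.

## 5 RELATED WORK

Regret of order $T^{2/3}$ under paid feedback appears in Seldin et al. [2014] and Tucker et al. [2023], and more generally in linear partial monitoring [Kirschner et al., 2020]. The closest work is Schur et al. [2026], whose weighted variance inequality we use in Lemma 2. Unequal costs also arise in Bayesian optimization [Xie et al., 2024] and best-arm identification [Zeng et al., 2026]. Wu [2026] studies selective verification with a finite dictionary of reward functions.

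Definition 1 builds on the allocation program of Lattimore and Szepesvári [2017], transductive design [Fiez et al., 2019], and especially the gap-weighted designs of Wagenmaker et al. [2021], who also solve such a program in phases. We add fees and regularization and prove a finite-horizon converse for every kernel. Robust estimation from randomized kernel designs is due to Camilleri et al. [2021]. Our confidence levels follow the idea behind MOSS [Audibert and Bubeck, 2009].

Theorem 5 is a two-point argument in the tradition of the modulus of continuity [Donoho, 1994] and the decision-estimation coefficient [Foster et al., 2022, 2023a]. The lower bounds in the latter two papers assume observed rewards, and the general bounds for hidden rewards in Foster et al. [2023b] leave a polynomial gap. We exploit the symmetry and convexity of the RKHS ball.

With free observations, Ma and Scarlett [2026] prove an $\Omega(\sqrt{T\gamma_T/\log T})$ lower bound for general kernels, which exhibits the dimension $\Lambda_T^d$ in the squared exponential case. For constant costs, the exponent in Theorem 6 can be read off from known simple-regret bounds [Scarlett et al., 2017, Vakili et al., 2021]. Our theorem adds the dependence on unequal costs and has no logarithmic loss. Algorithm 2 combines a weighted form of median elimination [Even-Dar et al., 2006] with local polynomial approximation [Liu et al., 2021]. Lemma 10 is a cost-weighted version of the bump argument of Scarlett et al. [2017]. Ma et al. [2026] use a similar pointwise comparison between perturbations and gaps.

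## 6 CONCLUSION AND FUTURE WORK

The minimax regret of a costly kernel bandit is governed by the cheapest design that separates the good actions, when labels are charged for both fees and lost reward. This improves the information-gain bound and yields exact orders for the standard kernels. Three questions remain. Example 2 shows that a constant-factor characterization on exponentially large action sets needs a finer quantity than $V_T$. The thresholds $T_0$ in Theorems 6 and 7 are not explicit. Finally, for the squared exponential kernel and a cost whose zero set is nonempty with empty interior, monotonicity in $c$ places the regret between the two rates of Theorem 7, but does not determine it.

## A PROOFS

### A.1 PROOF OF LEMMA 1

Fix $f\in\mathcal F$, and let $n$ be feasible for $(f/\lambda,\epsilon)$. Since $\Sigma_{n/\lambda^2}\succeq\Sigma_n/\lambda^2$, we have $s_{n/\lambda^2}\le\lambda s_n$. So $n/\lambda^2$ is feasible for $(f,\lambda\epsilon)$, with price

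$$\lambda^{-2}\int(c+\Delta_f+\lambda\epsilon)\,dn\le\lambda^{-1}\int(c+\Delta_{f/\lambda}+\epsilon)\,dn.$$

This proves the first claim. Replacing $\epsilon$ by $\sqrt L\epsilon$ in the definition of $V_T(L)$ gives the second.

For the third, put $M=1+4/c_{\min}$. If $\lambda\epsilon\ge2$, the zero design is feasible and $P(\lambda\epsilon)=0$. Otherwise $c+\Delta_f+\lambda\epsilon\le Mc$. In either case $P(\lambda\epsilon)\le MP(\epsilon)/\lambda^2$. Take $\lambda=(ML)^{1/3}$. ∎

### A.2 PROOF OF LEMMA 2 AND COROLLARY 4

We may assume $\gamma_T>0$, since otherwise $k=0$. For a sequence $x_1,x_2,\dots$, let $\sigma_t(x)=\|\phi(x)\|_{\Sigma_n^{-1}}$ with $n=\sum_{s\le t}\delta_{x_s}$. Lemma 8 of Schur et al. [2026], in our normalization, states that every sequence of length at most $T$ satisfies

$$\sum_t\sigma_{t-1}^2(x_t)\le4\gamma_T,\qquad\sum_tc(x_t)\sigma_{t-1}^2(x_t)\le4\Gamma_T(c).\tag{4}$$

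Fix $f$ and $\epsilon\ge4\sqrt{\gamma_T/T}$. For as long as possible, select a point with $\sigma_{t-1}(x_t)>\epsilon/2+\Delta_f(x_t)$. By (4), fewer than $T$ points are selected. By the triangle inequality, the resulting design is feasible. Each selected point satisfies

$$c(x_t)+\Delta_f(x_t)+\epsilon\le\Big(\frac{4c(x_t)}{\epsilon^2}+\frac4\epsilon\Big)\sigma_{t-1}^2(x_t).$$

Hence $P(\epsilon)\le16\Gamma_T(c)/\epsilon^2+16\gamma_T/\epsilon$. The choice $\epsilon=\max\{(L\Gamma_T(c)/T)^{1/3},4\sqrt{L\gamma_T/T}\}$ gives the bound on $V_T(L)$.

For the net, run this procedure with $f=0$ and $\epsilon=4\sqrt{\gamma_T/T}$. The final operator $\Sigma$ satisfies $\det\Sigma\le e^{2\gamma_T}$ and $\|\phi(x)\|_{\Sigma^{-1}}\le\epsilon$ for all $x$. Let $E$ be the span of its eigenvectors with eigenvalues $\lambda_i\ge2$. The component of each $\phi(x)$ orthogonal to $E$ has norm at most $\sqrt2\epsilon$. The projections onto $E$ lie in an ellipsoid with semiaxes $\epsilon\sqrt{\lambda_i}$.

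Let $Z$ be a maximal set whose projections are $2\epsilon$-separated. The open $\epsilon$-balls around these projections are disjoint and lie in twice the ellipsoid. Therefore $|Z|\le\prod_i2\sqrt{\lambda_i}\le\prod_i\lambda_i^{3/2}\le e^{3\gamma_T}$. By maximality, $Z$ is a $\sqrt{12}\,\epsilon$-net. This proves the lemma.

Corollary 4 follows from Theorem 3, applied with this net or with $Z=\mathcal X$. ∎

### A.3 PROOF OF THEOREM 3

For the analysis, continue the algorithm beyond round $T$ until it commits. This takes finitely many phases, because line 1 commits once $T\epsilon_j\le1$. The regret counts only the first $T$ rounds.

**Step 1: plausible functions have comparable gaps.** We claim that

$$\Delta_g\le2\Delta_h+\epsilon_j+8\eta\quad\text{on }\mathcal X,\text{ for all }g,h\in\mathcal C_j.\tag{5}$$

This holds for $j=0$ because $\epsilon_0=2$. Assume it for $j$, and let $g,h\in\mathcal C_{j+1}$. By line 5, for $z,z'\in Z$,

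$$|(g-h)(z)-(g-h)(z')|\le\tfrac18\big(\epsilon_j+\Delta_{f_j}(z)+\Delta_{f_j}(z')\big).$$

Moving from a point to its net point changes any member of $\mathcal F$ by at most $\eta$. Thus, for all $x,x'$,

$$g(x')-g(x)\le\Delta_h(x)+\tfrac18\big(\epsilon_j+\Delta_{f_j}(x)+\Delta_{f_j}(x')+2\eta\big)+4\eta.$$

Apply the induction hypothesis to $(f_j,h)$ at $x$ and to $(f_j,g)$ at $x'$, and let $\Delta_g(x')\to0$. This gives $\Delta_g(x)\le\frac54\Delta_h(x)+\frac38\epsilon_j+\frac{25}4\eta$, which implies (5) for $j+1$.

**Step 2: regret decomposition.** Let $J$ be the last phase reached for which $f\in\mathcal C_J$. In phase $j$, both $f$ and $f_j$ lie in $\mathcal C_{\min(j,J)}$. By (5), a labeled round of that phase contributes

$$c(x)+\Delta_f(x)\le(2/a)q_j(x)+\epsilon_J+8\eta.$$

The committed action has gap at most $\eta$ under the last $f_j$, and hence at most $\epsilon_J+10\eta$ under $f$. The test in line 3 now gives

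$$R_T\le T\epsilon_J+10T\eta+\frac6a\sum_jN_jp_j,\tag{6}$$

where the sum is over the phases that pass line 1.

**Step 3: total expenditure.** Fix $\epsilon$ such that $U=T\epsilon+LP(\epsilon)+1\le V_T(L)+2$. Put $\rho_j=aT\epsilon_j/U$ and $r_j=Lp_j/(T\epsilon_j)$.

Suppose $\rho_j\ge1$. Then $a\epsilon_j\ge\rho_j\epsilon$, so Lemma 1 gives $LP(a\epsilon_j)\le U/\rho_j$. Also $1/(T\epsilon_j)=a/(U\rho_j)\le2U/\rho_j$. Therefore $Lp_j\le2U/\rho_j$, that is,

$$r_j\le\frac1{32\rho_j^2}\quad\text{whenever }\rho_j\ge1.\tag{7}$$

In particular, such a phase passes line 1. Every phase that passes line 1 has $r_j<1$ and $N_j\le25L+8\log(1/r_j)$. Consequently

$$N_jp_j\le T\epsilon_j\,r_j\big(25+8\log(1/r_j)\big)\le CU\rho_jr_j^{3/4}\le CU\min\{\rho_j,\rho_j^{-1/2}\}.$$

The $\rho_j$ halve from one phase to the next, so $\sum_jN_jp_j\le CU$ on every run.

**Step 4: failure probabilities.** Condition on the history before a phase $j$ that passes line 1. Say that the phase *fails* if line 3 commits or if $f$ violates an inequality in line 5.

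We have $q_j/p_j\le1$ almost everywhere under $n_j$, and $\int q_j\,dn_j\le p_j$. The exponential formula for Poisson processes gives

$$\mathbb E\exp\Big(\sum_iq_j(x_i)/p_j\Big)=\exp\Big(N_j\int(e^{q_j/p_j}-1)\,dn_j\Big)\le e^{(e-1)N_j}.$$

So line 3 commits with probability at most $e^{-N_j}$.

To bound the other kind of failure, imagine that labels are drawn whatever the outcome of that test. Let $n$ be the design before restriction. The restriction removes mass at most one, by Markov's inequality. Hence $\Sigma_n\preceq\Sigma_{n_j}+I\preceq2\Sigma_{n_j}$ and $s_{n_j}^2\le2s_n^2$.

Given the earlier samples, the statistic of one sample has mean

$$\int wf\,dn_j=f(z)-f(z')-\langle w,f\rangle_k$$

and variance at most $\int w^2(f^2+1)\,dn_j\le2\int w^2dn_j$. Its mean squared error for $f(z)-f(z')$ is therefore at most

$$\|w\|_k^2+2\int w^2dn_j\le2s_{n_j}^2(z,z')\le4a^2\big(\epsilon_j+\Delta_{f_j}(z)+\Delta_{f_j}(z')\big)^2.$$

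By Chebyshev's inequality, it misses the tolerance of line 5 with probability at most $1/4$. By the Azuma–Hoeffding inequality, the median misses with probability at most $e^{-N_j/8}$. The phase thus fails with probability at most $2|Z|^2e^{-N_j/8}\le\delta r_j$.

If $J=j$ and $\rho_j\ge1$, then phase $j$ passed line 1 and failed. By (7), $\mathbb P(J=j)\le\delta/(32\rho_j^2)$ for these $j$. Summing geometric series gives $\mathbb P(\rho_J\ge1)\le\delta$ and $\mathbb E\rho_J\le2$. Since $T\epsilon_J=64U\rho_J$, both claims follow from (6). ∎

### A.4 PROOF OF THEOREM 5

Let $0<\epsilon<V_T/(2T)$. Then $P(\epsilon)>T\epsilon$, so $P(f,\epsilon)>T\epsilon$ for some $f\in\mathcal F$. We show that every policy has expected regret at least $T\epsilon/32$ on some instance. We may assume $\mathbb E_{f/2}[R_T]\le T\epsilon/2$.

Let $\bar n(S)=\mathbb E_{f/2}\sum_to_t\mathbb 1\{x_t\in S\}$ and $n=\bar n/2$. Then

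$$\int(c+\Delta_f+\epsilon)\,dn\le\mathbb E_{f/2}[R_T]+T\epsilon/2\le T\epsilon.$$

So $n$ is not feasible for $(f,\epsilon)$. By (2), there are $x,x'$ and $g$ with

$$\|g\|_k^2+\int g^2dn\le1,\qquad g(x)-g(x')>\epsilon+\Delta_f(x)+\Delta_f(x').$$

Put $f_\pm=(f\pm g)/2\in\mathcal F$. Every action $z$ satisfies

$$\Delta_{f_+}(z)+\Delta_{f_-}(z)\ge f_+(x)+f_-(x')-\sup f>\epsilon/2.$$

Hence one of the events $E_\pm=\{\sum_t\Delta_{f_\pm}(x_t)\ge T\epsilon/4\}$ always occurs. Choose the sign for which $\mathbb P_{f/2}(E_\pm)\ge1/2$.

The chain rule gives $\mathrm{KL}(\mathbb P_{f/2},\mathbb P_{f_\pm})=\frac18\int g^2d\bar n\le\frac14$. By Pinsker's inequality, the total variation distance is less than $3/8$. Thus $\mathbb P_{f_\pm}(E_\pm)\ge1/8$ and $\mathbb E_{f_\pm}[R_T]\ge T\epsilon/32$. Let $\epsilon\uparrow V_T/(2T)$. ∎

### A.5 PROOF OF EXAMPLE 2

Let $c\equiv c_0\in\{0,1\}$. By the Kiefer–Wolfowitz theorem, every nonempty finite $S\subset\mathbb R^D$ carries a probability measure $\pi_S$ with $\max_Sg^2\le D\int g^2d\pi_S$ for all linear $g$ [Lattimore and Szepesvári, 2020, Chapter 21]. Let $S_i=\{\Delta_f\le2^i\epsilon\}$ and

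$$n=\sum_{i\ge0}\frac{4D}{(2^i\epsilon)^2}\,\pi_{S_i}.$$

If $\int g^2dn\le1$, then $|g|\le2^{i-1}\epsilon$ on $S_i$. Thus $|g|\le\epsilon/2+\Delta_f$ everywhere, and $n$ is feasible. Its price is at most $6Dc_0/\epsilon^2+16D/\epsilon$. So $V_T=O(\sqrt{DT})$ for $c_0=0$ and $V_T=O(D^{1/3}T^{2/3})$ for $c_0=1$.

For the lower bound we use Assouad's method with $f_\theta=\epsilon k(\theta,\cdot)$, where $\theta\in\mathcal X$ and $\epsilon\le1$. Suppose that the expected number of labels is at most $D^2/(4\epsilon^2)$ for every $\theta$. Flipping one coordinate of $\theta$ changes each mean by $2\epsilon/D$. The two laws then have divergence at most $1/2$, and so total variation distance at most $1/2$. On average over $\theta$, each coordinate of each $x_t$ is wrong with probability at least $1/4$. Each wrong coordinate loses $2\epsilon/D$, so the average regret is at least $T\epsilon/2$.

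For $c_0=0$, take $\epsilon=D/(2\sqrt T)$. The supposition is then automatic, and $R_T^*\ge D\sqrt T/4$. For $c_0=1$, we obtain $R_T^*\ge\min\{T\epsilon/2,D^2/(4\epsilon^2)\}$, which equals $D^{2/3}T^{2/3}/4$ at $\epsilon=(D^2/T)^{1/3}$. ∎

### A.6 AUXILIARY LEMMAS FOR THEOREMS 6 AND 7

From here on, $k$ and $c$ are fixed, $T$ is sufficiently large, and asymptotic notation is uniform over $f\in\mathcal F$. We extend each $f$ to $\mathbb R^d$ with the same RKHS norm. The Matérn RKHS on $\mathbb R^d$ is the Sobolev space $H^{\nu+d/2}$, with an equivalent norm [Wendland, 2005, Chapter 10].

For the squared exponential kernel we need two estimates. First, the reproducing property bounds every $r$th derivative of $f\in\mathcal F$ in a unit direction by $\ell^{-r}\sqrt{(2r-1)!!}$. So the Taylor polynomial of $f$ at $0$ of degree less than $r$ has error on $\mathcal X$ at most

$$e_r=(2rd/\ell^2)^{r/2}/r!=\exp\big(-(\tfrac12+o(1))\,r\log r\big).\tag{8}$$

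Second, let $G(x)=e^{-|x|^2/2\ell^2}$. Every polynomial $p$ of total degree at most $N\ge1$ satisfies

$$\|pG\|_k\le C_{d,\ell}^N\,N^{N/2}\max_{\mathcal X}|p|.\tag{9}$$

Indeed, the functions $x^\alpha G(x)/(\ell^{|\alpha|}\sqrt{\alpha!})$ are the coordinates of a feature map for $k$, so they have norm at most one, and $\alpha!\le N^N$. The Chebyshev expansion of $p$ has at most $(N+1)^d$ coefficients, each bounded by $2^d\max_{\mathcal X}|p|$. The absolute monomial coefficients of the $j$th Chebyshev polynomial sum to at most $3^j$. These facts give (9). When $N\le\Lambda_T/2$, the factor in (9) is at most $T^{1/4+o(1)}$.

**Lemma 8 (Local interpolation).** *Each cell $Q$ has a list of nodes $z_i\in\mathcal X$ and continuous functions $\psi_i$ on $Q$ with the following properties, where $\alpha_i=\max_Q|\psi_i|^{2/3}$ and $f_Q=\sum_if(z_i)\psi_i$.*

*(a) We have $\max_Q|f-f_Q|\le b_m$ for all $f\in\mathcal F$. In the Matérn case there are $O(1)$ nodes and $b_m=Cm^{-\nu}$. In the squared exponential case there are $(4m)^d$ nodes and $b_m=Ce_m$.*

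*(b) We have $\sum_i\alpha_i\le A$, where $A$ depends only on $d$ and, in the Matérn case, on $\nu$.*

*(c) For each fixed $\rho>0$, $\sum_{i:|z_i-x_Q|>\rho}\alpha_i\to0$ as $m\to\infty$, uniformly in $Q$.*

*Proof.* In the Matérn case, put $r=\lfloor\nu\rfloor+1$ and split the Fourier transform of $f$ at frequency $m$. By Cauchy–Schwarz, the high-frequency part is bounded by $Cm^{-\nu}$, and the $r$th derivatives of the low-frequency part are bounded by $Cm^{r-\nu}$. So on $Q$ the function $f$ is within $Cm^{-\nu}$ of a polynomial of degree less than $r$. Use tensor Lagrange interpolation at $r^d$ points in fixed relative positions in $Q$. Its basis functions are bounded independently of $m$, which gives all three properties.

In the squared exponential case we use a smooth de la Vallée Poussin kernel. Fix a smooth even $\chi$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Put

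$$K(\theta)=\frac1{4m}\sum_{j\in\mathbb Z}\chi(j/m)e^{\mathrm ij\theta},\qquad\vartheta_l=\frac{\pi l}{2m}\quad(0\le l<4m).$$

Discrete orthogonality gives $\sum_lh(\vartheta_l)K(\theta-\vartheta_l)=h(\theta)$ for every trigonometric polynomial $h$ of degree at most $m$. Poisson summation gives $|K(\theta)|\le C(1+m|\theta|_{\mathbb T})^{-3}$, where $|\cdot|_{\mathbb T}$ is the distance to $2\pi\mathbb Z$.

Write $x=\cos\theta$ and $x_Q=\cos\theta_Q$ coordinatewise, with angles in $[0,\pi]^d$. For each multi-index $l$, take $z_l=(\cos\vartheta_{l_i})_{i\le d}$ and $\psi_l(x)=\prod_iK(\theta_i-\vartheta_{l_i})$. Then

$$\alpha_l\le C_d\prod_i\big(1+m|\theta_{Q,i}-\vartheta_{l_i}|_{\mathbb T}\big)^{-2},$$

which gives (b) and (c). The scheme reproduces polynomials of degree less than $m$, and $\sum_l|\psi_l|\le A^{3/2}$. So (a) follows from (8). ∎

**Probes.** To probe $Q$ at precision $\tau$, label each node $\lceil A^2\alpha_i/\tau^2\rceil$ times, omitting nodes with $\alpha_i=0$. Let $\bar y_i$ be the averages, and set $\hat f_Q=\sum_i\bar y_i\psi_i$. The error $\mathcal E_Q=\max_Q|\hat f_Q-f_Q|$ satisfies

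$$\mathbb E\,\mathcal E_Q\le\sum_i\alpha_i^{3/2}\frac{\tau}{A\sqrt{\alpha_i}}\le\tau.$$

**Pilot.** Apply Lemma 8 at resolution $m_0=\lceil\log T\rceil$, and label every node of every cell $\lceil\sqrt T\rceil$ times. Let $\tilde f$ be the resulting piecewise estimate, with any fixed rule on cell boundaries, and put $\zeta=b_{m_0}+T^{-1/5}$. By the sub-Gaussian tail bound and a union bound, the event $\mathcal G=\{\|\tilde f-f\|_\infty\le\zeta\}$ has probability at least $1-1/T$. The pilot rounds and the complement of $\mathcal G$ together contribute $o(T^{2/3})$ to the expected regret. On $\mathcal G$, some cell of $S_0$ contains a maximizer of $f$, and every cell of $S_0$ meets $\{\Delta_f\le4\zeta\}$.

**Lemma 9 (Weighted halving).** *Suppose that $m\to\infty$ and that the number of nodes per cell is $o(\epsilon^{-2})$. On $\mathcal G$, conditionally on the pilot, the expected regret of the remainder of Algorithm 2 is at most*

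$$T(32\epsilon+2b_m)+\big(27A^3W_0+O(1)\big)\epsilon^{-2},$$

*where the $O(1)$ term may depend on $c$. Moreover, $W_0\le(2+o(1))\,\bar c\,m^d$.*

*Proof.* The class $\mathcal F$ is equicontinuous, $c$ is uniformly continuous, and $\zeta\to0$. So there is a fixed $\rho>0$ such that $c+\Delta_f\le w_Q$ within distance $\rho$ of $x_Q$, for all $Q\in S_0$. In a probe of precision $\tau\le\epsilon$, the more distant nodes and the rounding account for $o(\tau^{-2})$ labels, by Lemma 8(c) and the hypothesis. The probe therefore incurs regret at most $2A^3w_Q/\tau^2$.

While the loop runs, $W_{r+1}\le W_r/2+\bar w\le\frac34W_r$. Its total regret is at most

$$2A^3W_0\epsilon^{-2}\sum_{r\ge0}(0.75/0.81)^r=27A^3W_0\epsilon^{-2}.$$

At most $4\bar w/\bar c$ cells remain, and probing them incurs regret $O(\epsilon^{-2})$.

Let $v_Q=\max_Qf_Q$, and let $Q^*$ maximize $v_Q$ over $S_r$. If $Q^*$ is discarded, every retained $Q$ has $v_Q\ge v_{Q^*}-\mathcal E_{Q^*}-\mathcal E_Q$. Averaging with the weights $w_Q$ gives

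$$\max_{S_r}v-\max_{S_{r+1}}v\le\mathcal E_{Q^*}+\frac2{W_r}\sum_{Q\in S_r}w_Q\mathcal E_Q.$$

This also holds if $Q^*$ is retained. The right side has conditional mean at most $3\tau_r$, so the loop loses at most $30\epsilon$ in expectation. The final selection loses at most twice the sum of the final errors, and this has mean at most $2\epsilon$. Passing between $f_Q$ and $f$ at the start and end loses $2b_m$. Stopping at round $T$ only removes nonnegative terms. Finally, $m^{-d}\sum_Qw_Q\to2\bar c$ by convergence of Riemann sums. ∎

**Lemma 10 (Test functions).** *Let $f\in\mathcal F$ and $v_i\ge0$. Suppose that each of finitely many functions $g_i$ has $\|g_i\|_k\le1/(4\epsilon)$ and takes two values at least $1/2$ apart on the set of maximizers of $f$. If $\sum_iv_ig_i^2\le M(c+\Delta_f)$ on $\mathcal X$, then*

$$R_T^*\ge\frac1{64}\min\Big\{T\epsilon,\ \frac{3\sum_iv_i}{16M\epsilon^2}\Big\}.$$

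*Proof.* If $n$ is feasible for $(f,\epsilon)$, then (2) gives $\frac14\le\epsilon^2(\|g_i\|_k^2+\int g_i^2dn)$. Hence $\int g_i^2dn\ge3/(16\epsilon^2)$. Multiplying by $v_i$ and summing yields $P(\epsilon)\ge3\sum_iv_i/(16M\epsilon^2)$. Since $P$ is nonincreasing, $V_T\ge\min\{T\epsilon,P(\epsilon)\}$. Apply Theorem 5. ∎

### A.7 PROOF OF THEOREM 6

Let $m=\lceil(T/\bar c)^{1/(3\nu+d)}\rceil$. Both $Tm^{-\nu}$ and $\bar c\,m^{d+2\nu}$ are asymptotic to the claimed rate. Lemma 9 with $\epsilon=m^{-\nu}$ gives the upper bound, because the pilot and the $O(\epsilon^{-2})$ term are of lower order.

For the lower bound, fix a smooth $\varphi$ supported in $(-1,1)^d$ with $0\le\varphi\le1=\varphi(0)$. The functions $g_Q(x)=\varphi(m(x-x_Q))$ are supported in the interiors of their cells, and Sobolev scaling gives $\|g_Q\|_k\le Cm^\nu$. Apply Lemma 10 with $f=0$, $v_Q=\min_Qc$, $M=1$ and $\epsilon=m^{-\nu}/(4C)$. Since $\sum_Qv_Q=(1+o(1))\bar c\,m^d$, the result follows. ∎

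### A.8 PROOF OF THEOREM 7(i)

For the upper bound, take $m=\lceil2\Lambda_T\rceil$ and $\epsilon=(\bar c\,m^d/T)^{1/3}$ in Lemma 9. By (8), $b_m=T^{-1+o(1)}$, so the expected regret is at most $C_dT\epsilon$.

For the lower bound, take $m=\lfloor\Lambda_T/(2d)\rfloor$ and define $\epsilon$ by the same formula. Let $F(\theta)=\big(\sin(m\theta/2)/(m\sin(\theta/2))\big)^2$ be the normalized Fejér kernel, and define

$$p_Q(\cos\theta)=\prod_i\big(F(\theta_i-\theta_{Q,i})+F(\theta_i+\theta_{Q,i})\big),\qquad g_Q=\frac{p_QG}{G(x_Q)}.$$

Each factor is even in $\theta_i$, so $p_Q$ is a polynomial of total degree at most $dm$. It satisfies $p_Q(x_Q)\ge1$ and, for $\theta\in[0,\pi]^d$,

$$0\le p_Q(\cos\theta)\le C_d\prod_i(1+m|\theta_i-\theta_{Q,i}|)^{-2}.\tag{10}$$

By (9), $\|g_Q\|_k\le T^{1/4+o(1)}\le1/(4\epsilon)$. Also $g_Q(x_Q)\ge1$, while $g_Q=o(1)$ at the corner of $\mathcal X$ farthest from $x_Q$.

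By (10), $\sum_Qp_Q(x)^2\le C_d$, and the cells with $|x_Q-x|>m^{-1/2}$ contribute $o(1)$ to this sum. For the other cells, $c(x_Q)G(x)^2/G(x_Q)^2=c(x)+o(1)$. Since $c_{\min}>0$, it follows that $\sum_Qc(x_Q)g_Q^2\le2C_d\,c$. Lemma 10 with $f=0$ and $v_Q=c(x_Q)$ completes the proof. ∎

### A.9 PROOF OF THEOREM 7(ii)

Constants in this section may depend on $d$, $\ell$ and $c$.

**Lower bound.** Choose a ball $B\subset\mathcal X$, with center $x_0$ and radius $2\rho$, on which $c$ is bounded away from zero. Let

$$m=\lfloor\Lambda_T/(8d)\rfloor,\qquad r=\lfloor\rho^2m/(8\log m)\rfloor,\qquad\rho_i=\tfrac\rho2(1+i/r)\quad(1\le i\le r).$$

Define

$$h(x)=G(x)\prod_{i=1}^r\big(|x-x_0|^2-\rho_i^2\big)^2,\qquad f=-h/\|h\|_k.$$

The maximizers of $f$ are the $r$ spheres $|x-x_0|=\rho_i$. By (9),

$$\|h\|_k\le e^{(2+o(1))r\log r}=e^{(1/4+o(1))\rho^2m}.$$

On $\mathcal X\setminus B$ we have $h\ge C^{-1}(3\rho^2)^{2r}=e^{-o(m)}$. Hence

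$$\Delta_f\ge e^{-\rho^2m/2}\quad\text{on }\mathcal X\setminus B.\tag{11}$$

The spheres are more than $1/m$ apart, so their union contains a $(1/m)$-separated set $Y$ with $|Y|\asymp rm^{d-1}\asymp m^d/\log m$.

Let

$$q(t)=(1-t^2)^m\,\frac{\sin((2m+1)\arcsin t)}{(2m+1)t}.$$

This is a polynomial of degree $4m$ with $q(0)=1$ and $|q(t)|\le e^{-mt^2}\min\{1,1/(m|t|)\}$ on $[-1,1]$. For $y\in Y$, set

$$g_y(x)=\frac{G(x)}{G(y)}\prod_iq\Big(\frac{x_i-y_i}2\Big).$$

Then $g_y(y)=1$, and (9) gives $\|g_y\|_k\le T^{1/4+o(1)}$. On $\mathcal X$,

$$g_y(x)^2\le Ce^{-m|x-y|^2/2}\prod_i(1+m|x_i-y_i|)^{-2}.$$

In particular, $g_y=o(1)$ at the antipodal maximizer $2x_0-y$. Since $Y$ is $(1/m)$-separated, $\sum_yg_y^2$ is at most $C$ on $B$ and at most $Ce^{-\rho^2m/2}$ on $\mathcal X\setminus B$. With (11), this gives $\sum_yg_y^2\le C(c+\Delta_f)$.

Lemma 10 with $v_y=1$ and $\epsilon=(|Y|/T)^{1/3}$ gives $R_T^*=\Omega(T^{2/3}|Y|^{1/3})$. This is the claimed order, because $\log m\sim\log\log T$.

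**Upper bound.** Now let $m=\lceil2\Lambda_T\rceil$, and choose a cube of side $s$ on which $c=0$. Consider tensor Lagrange interpolation on an equispaced grid of $m^d$ nodes spanning this cube. In one variable, the absolute values of the basis polynomials on $[-1,1]$ sum to at most

$$\sum_{i=0}^{m-1}\frac{(2(m-1)/s)^{m-1}}{i!\,(m-1-i)!}\le(4e/s)^m.$$

So interpolation amplifies errors on $\mathcal X$ by at most $H=(4e/s)^{dm}=T^{o(1)}$.

Run the pilot, for which $\zeta\le2T^{-1/5}$, and work on $\mathcal G$. Write $\operatorname{osc}$ for supremum minus infimum. The policy branches on $\operatorname{osc}\tilde f$.

*Case 1: $\operatorname{osc}\tilde f\le H^{-3}$.* Label each free node $\lceil T^{2/3}H^2\rceil$ times, and then play a maximizer of the interpolant of the averages without labels. Since $\operatorname{osc}f\le2H^{-3}$, the labeled rounds incur regret at most $4m^dT^{2/3}/H=o(T^{2/3})$. The interpolant has expected uniform error at most $T^{-1/3}+(1+H)e_m=O(T^{-1/3})$. The expected regret is therefore $O(T^{2/3})$.

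*Case 2: $\operatorname{osc}\tilde f>H^{-3}$.* Continue with Algorithm 2, using $\epsilon=(m^d/(T\log m))^{1/3}$. By Lemma 9, it suffices to prove that $|S_0|=O(m^d/\log m)$.

Let $r=\lceil12\log H/\log m\rceil=O(m/\log m)$, and let $p$ be the Taylor polynomial of $\Delta_f$ of degree less than $r$. By (8), $e_r=H^{-6+o(1)}$, so $e_r+4\zeta\le H^{-5}$. Every cell of $S_0$ therefore meets $E=\{x\in\mathcal X:|p(x)|\le H^{-5}\}$. On the other hand, $\operatorname{osc}f\ge H^{-3}/2$, so $\max_{\mathcal X}|p|\ge H^{-4}$.

Change variables from $x_i=\cos\theta_i$ to $u_i=\cos((\theta_i+\pi)/3)$, so that $x_i=3u_i-4u_i^3$. The map $\theta_i\mapsto u_i$ is bi-Lipschitz on $[0,\pi]$. In the new variables, the domain is the unit cube $I=[-\frac12,\frac12]^d$, the cells are boxes with sides of order $1/m$, and $p$ has degree at most $3r$. We use two published facts about a nonzero polynomial $g$ of degree at most $N$.

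- For measurable $E\subseteq I$ of positive volume, $\max_I|g|\le(4d/\mathrm{vol}\,E)^N\sup_E|g|$ [Brudnyi and Ganzburg, 1973].
- The points within distance $t$ of $\{g=0\}\cap I$ have volume at most $C_d\sum_{j=1}^d(Nt)^j$ [Wongkew, 1993].

The first fact gives $\mathrm{vol}\,E\le4dH^{-1/(3r)}=m^{-1/36+o(1)}$. So $o(m^d/\log m)$ cells are contained in $E$.

Any other cell that meets $E$ must, by connectedness, meet the zero set of the nonzero polynomial $p^2-H^{-10}$. Apply the second fact with $N=6r$ and $t=C/m$. These cells have total volume $O(r/m)$, so there are $O(m^d/\log m)$ of them. Hence $|S_0|=O(m^d/\log m)$, as required. ∎
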